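\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{Condition}{Condition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vis}{\operatorname{vis}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent(\emph{Step #1})}

\title{\bf Honest Confidence Intervals for a Structurally Missing Block:\\ The Optimal Length at Every Approximately Low-Rank Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Objectives: When data sources are merged, a whole block of the patient-by-feature matrix often goes unrecorded. We ask how short a valid confidence interval for an average over this block can be when the number and strength of the latent factors are unknown.

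\smallskip\noindent Materials and Methods: We introduce an explicit function of the matrix, its certifiable imbalance, and an interval computed from resolvents and two quadratic programs. Under Gaussian noise, coverage needs only an overlap condition. It needs no rank bound, singular value gap, incoherence, or random selection of rows and columns.

\smallskip\noindent Results: For approximately low-rank matrices, the certifiable imbalance gives the optimal length separately at each configuration of singular values and target loadings, up to constant factors in the length and the noise level. Consider the block mean when all four blocks have sides of order $m$. The optimal length is $m^{-3/4}$ if all factors are strong. Its worst-case value is $m^{-1/2-1/(4s+4)}$ with $s$ weak factors, and $m^{-1/2}/\log m$ with arbitrarily many. For incoherent matrices of bounded rank, the same length bound holds under unknown sub-Gaussian noise and unknown sporadic missingness.

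\smallskip\noindent Discussion: The lower bound applies as soon as an interval has to tolerate one extra factor. In particular, the length $m^{-1}$ obtained under strong-factor assumptions is incompatible with that requirement.

\smallskip\noindent Conclusions: In this sense, protection against any number of overlooked factors costs no more than protection against one.
\end{abstract}

\section{Background and Significance}

Hospitals record different tests on different patients, so a matrix assembled from several health record systems has entire blocks missing. Cai, Cai and Zhang \cite{ccz} showed how to impute such a block by a Schur complement when the matrix is nearly low-rank. Tan et al.\ \cite{tan} added noise and sporadic missingness, and proposed the method \textsc{Macomss}. Their guarantee assumes an exact rank, a smallest singular value above the noise level, and rows and columns selected uniformly at random.

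The application in \cite{tan} reaches beyond these assumptions. The health record matrix is only approximately low-rank, the sites may serve different populations, and the aim is to draw conclusions about those populations. Such a conclusion needs an error bar for an average over the imputed block. Factors hidden below the noise are the main obstacle. Each one has little effect on a single entry, but its effect does not average out when the sites differ along it.

The same problem arises for panel data, where the missing block holds the untreated outcomes of treated units. Intervals for entries and averages are available when the rank is known and every factor stands above the noise \cite{baing,choi,yw,xyw}; see \cite{bbk} for estimation in multilayer panels. For the mean of a block with sides of order $m$, the parametric length is $m^{-1}$. Synthetic control methods \cite{adh,sdid,ascm} instead control the bias through the imbalance of a weighting. If that imbalance is bounded using the spectral norm of the noise, no gap is needed, but the length is $m^{-1/2}$.

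The closest work on weak factors is by Zhu \cite{zhu} and by Armstrong, Weidner and Zeleneev \cite{awz}. Zhu shows that, with no overlap restriction, an interval for a single entry cannot shrink if it must allow for an extra weak factor. Both papers also treat regression coefficients under weak factors. Their rates require a regressor that is far from low-rank, whereas the indicator of a block has rank one. To our knowledge, it has not been determined which lengths between $m^{-1}$ and $m^{-1/2}$ the data can justify at a given matrix.

\section{Objective}

We seek one interval that is valid whatever the spectrum and is as short as possible at each spectrum separately. This benchmark follows the adaptation theory of Cai and Low \cite{cl} and Cai, Low and Xia \cite{clx}. It is more demanding than a minimax rate over a class, and worst-case lengths over classes follow by maximizing the answer.

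\section{Materials and Methods}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_j(\cdot)$ for singular values, and $\circ$ for the entrywise product. The transpose of a complex matrix is always taken without conjugation.

\subsection{Inference with Structured Missingness}

Let $Y=A+Z$ be a $p_1\times p_2$ matrix with deterministic mean $A$, partitioned as
\[
Y=\begin{bmatrix}Y_{(11)}&Y_{(12)}\\ Y_{(21)}&Y_{(22)}\end{bmatrix},\qquad Y_{(11)}\in\R^{m_1\times m_2},\qquad m\le m_1,m_2\le\gamma m .
\]
The block $Y_{(22)}$ is not observed. A bullet denotes a strip, so that $A_{(1\bullet)}=[A_{(11)}\ A_{(12)}]$. For given unit vectors $x,y$, the target is
\[
\tau=x^\top A_{(22)}y .
\]
For constant $x$ and $y$, this is the block mean multiplied by $\sqrt{(p_1-m_1)(p_2-m_2)}$. Other choices give, for example, the difference in an unrecorded risk score between two patient groups.

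Some link between the sites is needed to identify $\tau$. We say that $A\in\mathcal A(K)$ if there are weights $w_1\in\R^{m_1}$ and $w_2\in\R^{m_2}$ with
\begin{equation}\label{overlap}
x^\top A_{(2\bullet)}=w_1^\top A_{(1\bullet)},\qquad A_{(\bullet2)}y=A_{(\bullet1)}w_2,\qquad \|w_1\|,\|w_2\|\le K .
\end{equation}
This overlap condition is a population version, in the directions $x$ and $y$, of the stability criteria in \cite{ccz,tan}. Regard all vectors as elements of $\R^{m_1}\oplus\R^{m_2}$, and put
\begin{equation}\label{dilation}
T=A_{(11)},\qquad S=\begin{bmatrix}0&T\\T^\top&0\end{bmatrix},\qquad b_1=A_{(21)}^\top x,\qquad b_2=A_{(12)}y .
\end{equation}
Then $b_g=Sw_g$ for $g=1,2$, and $\tau=w_2^\top b_1=w_1^\top b_2$. The \emph{profile} of $A$ is the triple $(T,b_1,b_2)$ up to orthogonal changes of basis in $\R^{m_1}$ and $\R^{m_2}$. It records the singular values of $T$ and the loadings of the target on them.

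Fix a level $\Lambda>0$, and let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues in $[-\Lambda,\Lambda]$. Let $f_{g,j}=\Pi S^jb_g$ for even $j$, and $f_{g,j}=\Pi S^jb_{3-g}$ for odd $j$. The \emph{certifiable imbalance} is $\ell(A;\Lambda)=\min(I_1,I_2)$, where
\begin{equation}\label{ell}
I_g^2=\inf_{a:\ a_0=1}\Big\{\Big\|\sum_{j\ge0}a_jf_{g,j}\Big\|^2+\frac{\Lambda^2}{\sqrt m}\sum_{j\ge0}(2\Lambda)^{2j}a_j^2\Big\}.
\end{equation}
It depends only on the profile and is nondecreasing in $\Lambda$.

For $g=1$, the vector in \eqref{ell} has the form $\Pi(b_1-T^\top w)$. It is the imbalance that a weighting $w$ of the fully observed rows leaves on the weak factors. The penalty is the error with which its squared norm can be measured. The case $g=2$ weights columns instead. In the language of orthogonal polynomials, $I_g^2$ is a regularized Christoffel function at zero \cite{nevai}.

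\subsection{Algorithm}\label{algo}

For any real or complex matrix $B$, define $S(B)$ and $b_g(B)$ as in \eqref{dilation}, and let
\[
H_{gh}(B;\omega)=b_g(B)^\top\{\omega I-S(B)\}^{-1}b_h(B),\qquad g,h\in\{1,2\}.
\]
These quantities do not involve $B_{(22)}$. We first treat Gaussian noise of known variance $\sigma^2$. Fix $\kappa\in(0,1)$ and large constants $C_0,C_1$, and set
\[
R=\lceil m^{1-\kappa}\rceil,\quad \eta_0=m^{-\kappa/2},\quad k=\lceil1/\kappa\rceil\ge2,\quad D=\lceil\log_2m\rceil,\quad \epsilon=C_1m^{-1/2}.
\]

\begin{enumerate}[leftmargin=*,label=Step \arabic*.]
\item (Screening) Set $\Lambda=C_0\sigma\sqrt m$. If $\sigma_{R+1}(Y_{(11)})>\Lambda/4$, report the whole line.

\item (Cancellation of the Noise) Set $\tilde Y=Y+\ii Z'$, where $Z'$ is simulated with independent $N(0,\sigma^2)$ entries. Adding imaginary noise to remove bias is Stefanski's device \cite{stef}.

\item (Resolvent Statistics) For $|\omega|=1$, let $\hat H(\omega)=H(\tilde Y/\Lambda;\omega)$ if $|\im\omega|\ge\eta_0$. On the two remaining arcs, let $\hat H(\omega)=\hat H(\ii)$.

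\item (Center and Imbalance) For $a=(a_0,\dots,a_D)$, let $P_1$ and $P_2$ be the even and odd parts of $\sum_ja_j\omega^j$. Let $|a|_*^2=\sum_j4^ja_j^2$. With integrals over the unit circle, define
\begin{align*}
\hat\tau(a)&=-\operatorname{Re}\frac1{2\pi\ii}\oint(1-\omega^2)^k\sum_hP_h(\omega)\hat H_{2h}(\omega)\frac{d\omega}{\omega},\\
\hat Q(a)&=\operatorname{Re}\frac1{2\pi\ii}\oint(1-\omega^2)^{2k}\sum_{g,h}P_g(\omega)P_h(\omega)\hat H_{gh}(\omega)\,d\omega .
\end{align*}

\item (Optimization) Minimize the quadratic form $\hat V(a)=\hat Q(a)+2\epsilon|a|_*^2$ subject to $a_0=1$. At the minimizer $\hat a$, form the interval
\[
\Lambda\big[\hat\tau(\hat a)\pm2K\hat V(\hat a)^{1/2}\big].
\]
Repeat Steps 4 and 5 with the indices 1 and 2 of $\hat H$ exchanged, and report the shorter interval.
\end{enumerate}

If a required inverse does not exist, or if $\hat V$ is not positive definite, we report the whole line.

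\subsection{Sporadic Missingness and Unknown Noise}\label{sporadic}

Suppose now that $\rank(A)\le r$, and that each entry outside block $(22)$ is seen with an unknown probability of at least $\theta_0$. Let $J$ be the indicator matrix of this region. Let $\mu=K^2\rho r$, where $\rho$ is the incoherence constant in Condition \ref{c4}. We take $\kappa=1/2$ and replace the first two steps.

\begin{enumerate}[leftmargin=*,label=Step \arabic*$'$.]
\item (Pilot) Assign the observed entries independently and uniformly to three folds. Let $W^{(l)}$ minimize $\|W-J\|$ among matrices supported on fold $l$ with entries in $[0,3/\theta_0]$; compare the reweighting in \cite{chengge}.

On each of the strips $(\bullet1)$ and $(1\bullet)$, let $B_0$ be the best rank-$r$ approximation of $W^{(1)}\circ Y$. By least squares on fold 2, fit row $i$ of the strip by $\hat\alpha_i^\top B_0$ and column $j$ by $B_0\hat\beta_j$, subject to $\|\hat\alpha_i\|^2,\|\hat\beta_j\|^2\le\mu/m$. Put $\hat A_{ij}=\hat\alpha_i^\top B_0\hat\beta_j$, using strip $(\bullet1)$ for block $(11)$.

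Let $\Lambda$ be the first of the numbers $16^jC_0\sqrt m$, $0\le j\le r$, for which block $(11)$ of that strip's $B_0$ has no singular value in $(\Lambda/4,4\Lambda)$. One exists because these $r+1$ intervals are disjoint.

\item (Cancellation) Draw independent $\zeta_{ij}=2e^{\ii\vartheta_{ij}}$, where $\vartheta_{ij}$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Set
\[
\tilde Y=\hat A+\zeta\circ W^{(3)}\circ(Y-\hat A).
\]
\end{enumerate}
The multipliers satisfy $\E\zeta_{ij}=1$ and $\E\zeta_{ij}^q=0$ for all integers $q\ge2$. They therefore cancel every moment of the noise without estimating any of them.

\section{Results}

\subsection{Results for Individual Profiles}

Fix $\alpha\le1/8$. Call an interval \emph{honest} if it covers $\tau$ with probability at least $1-\alpha$ throughout $\mathcal A(K)$. Let $L^*(A;\sigma)$ be the infimum of the numbers $L$ for which some honest interval has length at most $L$, with probability at least $1/2$, at every matrix in $\mathcal A(K)$ with the profile of $A$. That interval may be designed for this one profile.

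Let $A\in\mathcal A(K/2)$ be approximately low-rank in the sense of Condition \ref{c3}, with $\rank(T)<\min(m_1,m_2)$. Under Gaussian noise, Theorems \ref{upper} and \ref{lower} in Part \ref{theory} give
\begin{equation}\label{sandwich}
c\,\ell(A;c_0\sigma\sqrt m)\ \le\ L^*(A;\sigma)\ \le\ C\,\ell(A;C_0\sigma\sqrt m).
\end{equation}
The constants do not depend on the rank or on the singular values. The interval of Section \ref{algo} attains the upper bound at all profiles simultaneously. Hence, with probability at least $1-\alpha$, its length is at most $C\,L^*(A;C_0\sigma/c_0)$.

\subsection{Results for Particular Spectra}

Call a factor \emph{weak} if its singular value in $T$ lies in $(0,C_0\sigma\sqrt m]$. Table \ref{tab} evaluates \eqref{sandwich} using Proposition \ref{eval}. Each additional weak factor changes the exponent. Even with arbitrarily many of them, the interval is shorter in order than $m^{-1/2}$.

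\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Spectrum&Length&Sharpness\\
\midrule
No weak factor&$m^{-3/4}$&at every such profile\\
At most $s$ weak factors, $s$ fixed&$m^{-1/2-1/(4s+4)}$&in the worst case\\
Geometric decay&$m^{-1/2}e^{-c\sqrt{\log m}}$&upper bound\\
$\sigma_j=mj^{-q}$, weights $\propto j^{-\beta-1/2}$&$m^{-1/2-\min\{\beta/(2q),\,1/4\}}$&up to logarithms\\
Any approximately low-rank spectrum&$m^{-1/2}/\log m$&in the worst case\\
\bottomrule
\end{tabular}
\caption{Order of the optimal honest length for the block mean, when $\sigma=1$ and all four blocks have sides of order $m$.}\label{tab}
\end{table}

\subsection{Results with Sporadic Missingness}

Theorem \ref{spor} gives coverage and the length bound $C\ell(A;C\sqrt m)$ for incoherent matrices of bounded rank with sub-Gaussian observations. This is the setting of \cite{tan} with comparable dimensions and observation probabilities bounded below. The singular value gap and the rank-one model for those probabilities are removed, and overlap replaces random selection of rows and columns.

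\section{Discussion}

The lower bound compares $A$ with a matrix whose rank is larger by one. The extra factor is coupled to the directions of $A$ about which the data say least. When all factors are strong, this reduces to the familiar $m^{1/4}$ detection limit behind honest confidence sets \cite{li}. With weak factors present, a larger bias can be concealed. The answer is the minimum of the row and column imbalances, so combining row and column weights brings no further gain in the sense of \eqref{sandwich}.

The results have three main limitations. First, optimality holds profile by profile. At a particular matrix, contrasts of $Y_{(21)}$ and $Y_{(12)}$ orthogonal to $x$ and $y$ may carry further information. Second, the constants depend on $K$ and on the aspect ratio. They have not been optimized or calibrated numerically. Third, Theorem \ref{spor} is an upper bound only. The matrices in our lower bound need not be incoherent with a fixed constant, so we do not claim optimality within that narrower class.

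\section{Conclusion}

For approximately low-rank data, the certifiable imbalance determines how precisely an unrecorded block average can be honestly reported. One interval attains this precision without selecting a number of factors.

\appendix

\section{Theoretical Framework}\label{theory}

Fix $K\ge1$, $\gamma\ge1$, $\kappa\in(0,1)$ and $\alpha\in(0,1/8]$. Constants depend only on these numbers, and in Theorem \ref{spor} also on $r,\rho,\theta_0$. All statements are for $m$ larger than such a constant, and $o(1)$ terms are uniform in $A$.

\begin{Condition}[Overlap]\label{c1}
$A\in\mathcal A(K)$.
\end{Condition}

\begin{Condition}[Gaussian Observations]\label{c2}
All entries outside block $(22)$ are observed, and the $Z_{ij}$ are independent $N(0,\sigma^2)$ with $\sigma$ known.
\end{Condition}

\begin{Condition}[Approximate Low Rank]\label{c3}
$\sum_j\min\{1,\sigma_j^2(T)/(\sigma^2m)\}\le m^{1-\kappa}$.
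\end{Condition}

Condition \ref{c3} is used for length and not for coverage. It holds, for example, if $\sigma_j(T)\le C\sigma mj^{-q}$ with $q>1/2$ and $\kappa<1-1/(2q)$.

\begin{Condition}[Sub-Gaussian Observations with Sporadic Missingness]\label{c4}
We have $p_1,p_2\le\gamma m$, $\rank(A)\le r$ and $|A_{ij}|\le1$. In the compact SVD $A=U\Sigma V^\top$, the rows of $U$ and $V$ have squared norms at most $\rho r/p_1$ and $\rho r/p_2$. The first $m_1$ rows of $U$ and the first $m_2$ rows of $V$ form matrices with smallest singular value at least $1/K$.

The $Z_{ij}$ are independent and centered, with $\|Z_{ij}\|_{\psi_2}\le1$. Entries outside block $(22)$ are observed independently of each other and of $Z$, with probabilities $\Theta_{ij}\ge\theta_0>0$.
\end{Condition}

The noise laws and $\Theta$ are unknown and may depend on $A$. Condition \ref{c4} implies Condition \ref{c1}. Indeed, one may take $w_1=(U_{(2)}U_{(1)}^{+})^\top x$, where $U_{(1)},U_{(2)}$ are the two row blocks of $U$, and similarly for $w_2$.

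\begin{Theorem}[Upper bound]\label{upper}
There are constants $C_0,C_1,C$ with the following properties. Under Conditions \ref{c1} and \ref{c2}, the interval of Section \ref{algo} covers $\tau$ with probability at least $1-\alpha$. If Condition \ref{c3} also holds, then with probability at least $1-\alpha$ its length is at most $C\ell(A;C_0\sigma\sqrt m)$.
\end{Theorem}

\begin{Theorem}[Lower bound]\label{lower}
There is a constant $c_0>0$ with the following property. Assume Condition \ref{c2}. Let $A\in\mathcal A(K/2)$ satisfy Condition \ref{c3} and $\rank(T)<\min(m_1,m_2)$. Let $\mathrm{CI}$ be any interval, possibly randomized, with coverage at least $1-\alpha$ at all matrices in $\mathcal A(K)$ of rank at most $\rank(T)+1$. Then some $A^*\in\mathcal A(K/2)$ with the profile of $A$ satisfies
\[
\mathbb P_{A^*}\Big\{\operatorname{length}(\mathrm{CI})\ge\frac K3\,\ell(A;c_0\sigma\sqrt m)\Big\}\ge1-3\alpha .
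\]
\end{Theorem}

\begin{Theorem}[Sporadic missingness]\label{spor}
For suitable $C_0,C_1,C$, under Condition \ref{c4}, with probability at least $1-\alpha$ the interval of Section \ref{sporadic} covers $\tau$ and has length at most $C\ell(A;C\sqrt m)$.
\end{Theorem}

\begin{Proposition}[Evaluation of the length]\label{eval}
Let $A\in\mathcal A(K)$ and $\ell=\ell(A;\Lambda)$.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda m^{-1/4}\le\ell\le C\Lambda/\log m$.
\item If $0<u\le1$ and at most $s$ singular values of $T$ lie in $(u\Lambda,\Lambda]$, then
\[
\ell\le C\Lambda\{(s+1)u+m^{-1/4}(2/u)^s\}.
\]
\item If $1\le s\le m$ and $0<u\le\min\{1/2,m^{-1/(4s+4)}\}$, then some matrix in $\mathcal A(K/2)$ of rank $s$ has $\ell\ge\Lambda u/(4s)$.
\item Fix $q>1/2$ and $\beta>0$, and let $\Lambda\asymp\sigma\sqrt m$. Suppose that the nonzero singular values of $T$ are $\sigma mj^{-q}$, $j\le m/2$, and that $w_1,w_2$ both have coordinates $cj^{-\beta-1/2}$ in the singular bases. Then $\ell$ equals $\Lambda m^{-\min\{\beta/(2q),1/4\}}$ up to powers of $\log m$.
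\end{enumerate}
\end{Proposition}

\begin{remark}
For Table \ref{tab}, take $u=m^{-1/(4s+4)}$ in (ii) and (iii). Taking $s=\lceil\log_2m\rceil$ and $u=1/2$ in (iii) shows that the upper bound in (i) is attained. If $\sigma_{j+1}(T)\le\lambda\sigma_j(T)$ for a fixed $\lambda<1$, apply (ii) with $u=e^{-c\sqrt{\log m}}$ and $c$ small.
\end{remark}

\begin{remark}
Estimating a quadratic form in an inverse through unbiased polynomial moments appears in \cite{kv}. Here the polynomial is chosen from the data, together with a certificate for its bias. Lemma \ref{posterior} adapts the high-temperature Schwinger--Dyson method of \cite{cgm}. It is run in a norm built from the profile, which makes the bound uniform in the rank.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem \ref{upper}.}

Rescale so that $\Lambda=1$, and write $H(\omega)=H(A;\omega)$.

\step1 We identify what Step 4 of the algorithm estimates. Let $\chi(t)=(1-t^2)^k$ on $[-1,1]$ and $\chi=0$ elsewhere. For real $t\ne0$, the residue theorem gives
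\[
\frac1{2\pi\ii}\oint\frac{(1-\omega^2)^k\omega^j}{\omega-t}\,d\omega=
\begin{cases}\chi(t)t^j,&j\ge0,\\ \{\chi(t)-1\}/t,&j=-1.\end{cases}
\]
At $t=\pm1$ the singularity on the contour is removable. Let $\tau(a),Q(a)$ be defined like $\hat\tau(a),\hat Q(a)$, with $H$ in place of $\hat H$. Put
\[
\varrho(a)=\chi(S)\{P_1(S)b_1+P_2(S)b_2\}=\chi(S)\sum_ja_jf_{1,j}.
\]
The vectors $b_g=Sw_g$ lie in the range of $S$. Expanding them in eigenvectors gives $Q(a)=\|\varrho(a)\|^2$. When $a_0=1$, it also gives $\tau(a)=w_2^\top\{b_1-\varrho(a)\}$. Hence, for $a_0=1$,
\begin{equation}\label{bias}
|\tau-\tau(a)|\le KQ(a)^{1/2},\qquad Q(a)\le\Big\|\sum_ja_jf_{1,j}\Big\|^2 .
\end{equation}

\step2 We reduce the theorem to a bound on
\[
\Xi=\sum_{g,h}\oint|\im\omega|^k\,|\hat H_{gh}(\omega)-H_{gh}(\omega)|\,|d\omega| .
\]
On the circle, $|1-\omega^2|=2|\im\omega|$ and $|P_g(\omega)|\le2|a|_*$. So, simultaneously for all $a$,
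\[
|\hat\tau(a)-\tau(a)|\le C_2\Xi|a|_*,\qquad|\hat Q(a)-Q(a)|\le C_2\Xi|a|_*^2 .
\]
Suppose that $C_2\Xi\le\epsilon\le1$. Then $Q+\epsilon|a|_*^2\le\hat V\le Q+3\epsilon|a|_*^2$, so $\hat V$ is positive definite. By \eqref{bias},
\[
|\tau-\hat\tau(\hat a)|\le KQ(\hat a)^{1/2}+\epsilon|\hat a|_*\le2K\hat V(\hat a)^{1/2}.
\]
Thus the interval covers $\tau$.

Since $\|f_{g,j}\|\le K$, truncating a sequence in \eqref{ell} at degree $D$ moves $\sum_ja_jf_{g,j}$ by at most $K2^{-D}|a|_*\le K|a|_*/m$. Truncation therefore increases the objective by at most a constant factor, and $\hat V(\hat a)\le CI_1^2$. The same argument applies with the indices exchanged. On the event $C_2\Xi\le\epsilon$, both intervals cover $\tau$, and the shorter has length at most $C\ell(A;1)$.

\step3 For large $C_0$, we have $\|Z_{(11)}\|\le1/8$ with probability $1-o(1)$. On this event, the screening step reports the whole line if $\sigma_{R+1}(T)>1/2$. It lets the algorithm proceed if Condition \ref{c3} holds, because then $\sigma_{R+1}(T)\le1/C_0\le1/8$.

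It remains to bound $\Xi$ when $\sigma_{R+1}(T)\le1/2$. Lemma \ref{gauss} gives an event $\mathcal E$ of probability $1-o(1)$ with
\begin{equation}\label{Herr}
\E\big[|\hat H_{gh}(\omega)-H_{gh}(\omega)|\,1_{\mathcal E}\big]\le Cm^{-1/2}|\im\omega|^{-2}\qquad\text{for }|\im\omega|\ge\eta_0 .
\end{equation}
On the two short arcs, the resolvent identity and \eqref{sbound} give $|H_{gh}(\omega)-H_{gh}(\ii)|\le C/|\im\omega|$. As $k\ge2$ and $\eta_0^k\le m^{-1/2}$,
\[
\E[\Xi1_{\mathcal E}]\le Cm^{-1/2}+C\eta_0^k\le Cm^{-1/2}.
\]
For large $C_1$, Markov's inequality gives $C_2\Xi\le\epsilon$ with probability at least $1-\alpha/2-o(1)$. \qed

\subsection{Proof of Theorem \ref{lower}.}

Take $\sigma=1$, $\Lambda=c_0\sqrt m$ with $c_0\le1$, and $\delta=\Lambda m^{-1/4}$. Constants $C$ in this proof do not depend on $c_0$. Project $w_1,w_2$ onto the range of $S$. This preserves $b_1,b_2,\tau$ and does not increase the norms. Any triple $(T,w_1,w_2)$ defines a matrix
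\[
A[T,w_1,w_2]=\begin{bmatrix}I\\xw_1^\top\end{bmatrix}T\begin{bmatrix}I&w_2y^\top\end{bmatrix},
\]
which has the rank of $T$ and satisfies the equations in \eqref{overlap}.

\step1 We pass to the dual of \eqref{ell}. Put $\mathsf S=\Pi S/(2\Lambda)$ and $\mathsf b_g=\Pi b_g/(2\Lambda)$. Define the \emph{visibility} of a vector $v$ by
\begin{equation}\label{vis}
\vis(v)^2=\sum_{g=1}^2\sum_{j\ge0}\langle v,\mathsf S^j\mathsf b_g\rangle^2 .
\end{equation}
Let $\Gamma_g=\sum_{j\ge1}(2\Lambda)^{-2j}f_{g,j}f_{g,j}^\top$. Solving the ridge regression in \eqref{ell} gives
\[
I_g^2=\delta^2+J_g^2,\qquad J_g^2=(\Pi b_g)^\top(I+\Gamma_g/\delta^2)^{-1}\Pi b_g .
\]
Let $v_g=(I+\Gamma_g/\delta^2)^{-1}\Pi b_g/J_g$, with $v_g=0$ if $J_g=0$. This vector lies in the range of $\Pi S$ and in the same summand as $b_g$. Of the two vectors $\Pi S^jb_1$ and $\Pi S^jb_2$, the one in that summand is $f_{g,j}$. Thus $\vis(Sv_g)^2=v_g^\top\Gamma_gv_g$. Since $v_g^\top(I+\Gamma_g/\delta^2)v_g\le1$, we obtain
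\begin{equation}\label{dual}
v_g^\top b_g=J_g,\qquad\|v_g\|\le1,\qquad\vis(Sv_g/\Lambda)\le m^{-1/4}.
\end{equation}

\step2 We add one factor. Choose unit vectors $z_1\in\ker T$ and $z_2\in\ker T^\top$. They are orthogonal to $v_g,w_g,b_g$ for both $g$. Put $\lambda=(3/K)\max_g(J_g+\delta)$ and
\begin{align*}
T'&=(I+z_2v_2^\top)(T+\lambda z_2z_1^\top)(I+v_1z_1^\top)\\
&=T+Tv_1z_1^\top+z_2v_2^\top T+(\lambda+v_2^\top Tv_1)z_2z_1^\top,\\
w_1'&=w_1-\frac{J_1+\delta}{\lambda}(z_2-v_2),\qquad w_2'=w_2-\frac{J_2+\delta}{\lambda}(z_1-v_1).
\end{align*}
Then $\rank(T')\le\rank(T)+1$ and $\|w_g'\|\le K/2+\sqrt2K/3\le K$. Direct multiplication gives $T'(z_1-v_1)=\lambda z_2$ and $T'w_2=b_2+J_2z_2$, and symmetrically for the transpose. Therefore $b_g'=b_g-\delta z_g$, and
\begin{equation}\label{sep}
\tau'=w_2'^\top b_1'=\tau+\frac{(J_1+\delta)(J_2+\delta)}{\lambda}=\tau+\frac K3\min_g(J_g+\delta)\ge\tau+\frac K3\ell(A;\Lambda).
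\end{equation}

Let $\mathcal V=\{z_1,z_2,Sv_1/\Lambda,Sv_2/\Lambda\}$. Its elements lie in the range of $\Pi$, have norm at most 1, and have visibility at most $m^{-1/4}$. Since $J_g\le\|\Pi b_g\|\le K\Lambda/2$, we have $\lambda\le5\Lambda$. So $T'-T$ is a sum of three outer products of elements of $\mathcal V$, with coefficients at most $6\Lambda$ in absolute value.

\step3 We randomize the weak directions. The range of $\Pi$ is the sum of a subspace of $\R^{m_1}$ and a subspace of $\R^{m_2}$. By Condition \ref{c3}, their dimensions $n_1,n_2$ are at least $m-m^{1-\kappa}/c_0^2\ge m/2$. Let $O=O_1\oplus O_2$ be Haar distributed on $SO(n_1)\times SO(n_2)$, extended by the identity on the remaining singular directions. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data, averaged over $O$, under
\[
A[O_1TO_2^\top,O_1w_1,O_2w_2]\qquad\text{and}\qquad A[O_1T'O_2^\top,O_1w_1',O_2w_2'] .
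\]
The targets are $\tau$ and $\tau'$ for every $O$, and the first matrix has the profile of $A$.

Write the two mean vectors of the observations as $\nu(O)$ and $\nu(O)+d(O)$. Let $G_1,G_2$ be independent $N(0,I/2)$ vectors. The data have the law of $X_1+X_2$, where $X_1=\nu(O)+G_1$, and $X_2$ is $G_2$ or $d(O)+G_2$. It suffices to compare the two laws of $(X_1,X_2)$. The marginal of $X_1$ is the same under both. The Gaussian second-moment identity \cite{ingster} gives, for the conditional laws of $X_2$,
\begin{equation}\label{chi}
1+\chi^2=\E\big[\exp\{2\langle d(O),d(O')\rangle\}\mid X_1\big],
\end{equation}
where $O,O'$ are independent draws from the posterior given $X_1$. Put $\xi=\sqrt m\max_{u,v\in\mathcal V}|\langle Ou,O'v\rangle|$. By Step 2,
\begin{equation}\label{inner}
|\langle d(O),d(O')\rangle|\le C\Lambda^2\xi^2/m+2\delta^2\xi/\sqrt m\le Cc_0^2(1+\xi^2).
\end{equation}

\step4 With probability $1-o(1)$, the norms of $S(X_1),b_1(X_1),b_2(X_1)$ are at most $C_3\sqrt m$. Since $\|\nu(O)\|$ is constant, the posterior density is proportional to $\exp\{2\langle\nu(O),X_1\rangle\}$. This has the form in Lemma \ref{posterior}, with
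\[
\mathsf Y=\frac{\Pi S(X_1)\Pi}{C_3\sqrt m},\qquad\mathsf y_g=\frac{\Pi b_g(X_1)}{C_3\sqrt m},\qquad\beta=4C_3c_0 .
\]
For small $c_0$, part (b) of that lemma gives $\|\E[Ov\mid X_1]\|\le Cm^{-1/4}$ for $v\in\mathcal V$. Each $\langle Ou,O'v\rangle$ therefore has conditional mean at most $Cm^{-1/2}$ in absolute value. By part (a), it is sub-Gaussian about its mean at scale $Cm^{-1/2}$. Hence $\E[e^{\xi^2/C}\mid X_1]\le C$.

By \eqref{chi}, \eqref{inner} and Jensen's inequality, $\chi^2\le Cc_0^2$. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Cc_0+o(1)\le\alpha$ when $c_0$ is small. Under $\mathbb P_0$, the interval then contains both $\tau$ and $\tau'$ with probability at least $1-3\alpha$. The same holds for some fixed $O$, and \eqref{sep} completes the proof. \qed

\subsection{Proof of Theorem \ref{spor}.}

Condition on the folds and on the values in fold 1, within the event of Lemma \ref{pilot}. This fixes $\Lambda\asymp\sqrt m$. For large $C_0$, Weyl's inequality shows that $T$ has no singular value in $(\Lambda/2,2\Lambda)$. So $\|\{\omega I-S(A/\Lambda)\}^{-1}\|\le2$ on the unit circle. Outside block $(22)$,
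\[
\tilde Y=A+N+\Gamma\circ\Delta,\qquad N=\zeta\circ W^{(3)}\circ Z,\quad\Gamma=\zeta\circ W^{(3)}-J,\quad\Delta=A-\hat A .
\]
The matrix $\Delta$ depends only on the noise in fold 2, so it is independent of $(N,\Gamma)$.

The entries of $N$ are independent and sub-Gaussian, and $\E N_{ij}^q=0$ for all integers $q\ge1$. By Lemma \ref{null}, $H((A+N)/\Lambda;\omega)$ differs from $H(A/\Lambda;\omega)$ by at most $Cm^{-1/2}$ in $L^1$ on an event $\mathcal E_0$ of probability $1-o(1)$.

Let $\mathcal E$ be the part of $\mathcal E_0$ on which $\|\Gamma\|\le C\sqrt m$ and $\max|\Delta_{ij}|\le C\sqrt{(\log m)/m}$. It has probability $1-o(1)$, by Lemma \ref{pilot} and by (F1) below applied to $(\zeta-J)\circ W^{(3)}$. Each block of $\Delta$ has rank at most $2r$. So \eqref{hadamard} gives $\|\Gamma\circ\Delta\|\le C\sqrt{\log m}$ on $\mathcal E$, and the resolvents below have norm at most 4.

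Apply \eqref{second} with $B=(A+N)/\Lambda$ and $E=\Gamma\circ\Delta/\Lambda$. The last term is at most $C(\log m)/m$. The other terms are sums of boundedly many expressions $u^\top(\Gamma\circ\Delta)_{(ij)}v/\Lambda$ over the three blocks. Here $u,v$ have bounded norm on $\mathcal E_0$ and are independent of $\Delta$. By \eqref{hadamard} and $\max\E\Delta_{ij}^2\le C/m$, each such expression has $L^1$ norm at most $Cm^{-1/2}$ on $\mathcal E$.

This proves \eqref{Herr}. The bound on $\Xi$ and Steps 1 and 2 in the proof of Theorem \ref{upper} now apply unchanged. Finally, $\ell(A;\Lambda)\le\ell(A;16^rC_0\sqrt m)$. \qed

\subsection{Proof of Proposition \ref{eval}.}

Take $\Lambda=1$, and let $t_i\in(0,1]$ be the nonzero singular values of $T$ not exceeding 1. In the singular bases, $f_{g,j}$ has coordinates $t_i^{j+1}w_{g,i}$ for even $j$ and $t_i^{j+1}w_{3-g,i}$ for odd $j$.

(i) The term $j=0$ of the penalty gives the lower bound. For the upper bound, take $\sum_ja_jt^j=\pm\mathrm{Ch}_n(t)/(nt)$, where $\mathrm{Ch}_n$ is the Chebyshev polynomial of odd degree $n$ and the sign makes $a_0=1$. The imbalance is at most $K/n$, and $|a|_*\le C^n$. Choose $n$ of order $c\log m$ with $c$ small.

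(ii) Restricted to the coordinates with $t_i>u$, the vectors $f_{1,0},\dots,f_{1,s}$ satisfy a nontrivial relation $\sum_je_jf_{1,j}=0$. Let $d$ maximize $|e_j|u^j$, and put $a_j=e_{j+d}/e_d$ for $0\le j\le s-d$. Then $|a|_*\le2(2/u)^s$. Take $g=1$ if $d$ is even and $g=2$ otherwise. Coordinate $i$ of $\sum_ja_jf_{g,j}$ is
\[
\sum_{j\ge d}\frac{e_j}{e_d}\,t_i^{j-d+1}w_{(j),i},
\]
where $w_{(j)}$ is $w_1$ for even $j$ and $w_2$ for odd $j$. We have $|e_j/e_d|\le u^{d-j}$. If $t_i\le u$, each term is at most $u|w_{(j),i}|$ in absolute value. If $t_i>u$, the sum equals minus the corresponding sum over $j<d$, whose terms obey the same bound. The imbalance is therefore at most $K(s+1)u$.

(iii) Let $S$ be $u$ times the adjacency matrix of a path on $1,\dots,2s$, padded with zeros. Place the odd vertices in $\R^{m_2}$ and the even ones in $\R^{m_1}$. With $\mathbf e_j$ the coordinate vectors, let $b_1=u\mathbf e_1/(2\sqrt s)$ and $b_2=u\mathbf e_{2s}/(2\sqrt s)$. Each $w_g=S^+b_g$ has $s$ nonzero entries, equal to $\pm1/(2\sqrt s)$, so $\|w_g\|=1/2$.

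Let $n$ be the even element of $\{s,s+1\}$, and let $v=uS^+\mathbf e_n$. Then $\|v\|\le\sqrt s$ and $|v^\top b_1|=u/(2\sqrt s)$. Vertex $n$ is at distance at least $s-1$ from both ends. Hence $v^\top f_{1,j}=0$ for $1\le j<s$, and $|v^\top f_{1,j}|\le u^2(2u)^{j-1}$ for $j\ge s$. By Cauchy--Schwarz, any $a$ with $a_0=1$ satisfies
\[
\frac u{2\sqrt s}\le\sqrt s\,\Big\|\sum_ja_jf_{1,j}\Big\|+u^{s+1}|a|_* .
\]
As $u^{s+1}\le m^{-1/4}$, this gives $I_1\ge u/(4s)$. The bound for $I_2$ is symmetric.

(iv) Here $t_i=(n/i)^q$ for $n\le i\le m/2$, with $n\asymp m^{1/(2q)}$. The choice $a=(1,0,\dots)$ gives $\ell\le Cn^{-\beta}+m^{-1/4}$. For the lower bound, the truncation argument in Theorem \ref{upper} lets us assume that $P(t)=\sum_ja_jt^j$ has degree at most $D$. Markov's inequality states that $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$. Since $P(0)=1$, we have $|P|\ge1/2$ on a subinterval of $[1/(8D^2),1]$ of length $1/(8D^2)$. This subinterval contains at least $cn/D^2$ of the $t_i$, each with $i\le CnD^{2/q}$. So the squared imbalance $\sum_it_i^2w_{1,i}^2P(t_i)^2$ is at least $n^{-2\beta}$ divided by a power of $\log m$. Combine this with (i). \qed

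\section{Technical Lemmas}

Besides the Gaussian Poincar\'e and Efron--Stein inequalities \cite{blm}, we use the following facts. Complex quantities are split into real and imaginary parts.
\begin{enumerate}[label=(F\arabic*)]
\item An $n_1\times n_2$ matrix with independent centered entries of $\psi_2$ norm at most $\varsigma$ has norm at most $C\varsigma(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$ \cite{versh}.
\item For a standard Gaussian vector $G$, $|G^\top BG-\tr B|\le C(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$ \cite{versh}.
\item Suppose that a density proportional to $e^{\mathcal H}$ on a compact connected Riemannian manifold satisfies $\mathrm{Ric}-\mathrm{Hess}\,\mathcal H\succeq\lambda>0$. Then $\E e^{t(F-\E F)}\le e^{t^2/(2\lambda)}$ for every 1-Lipschitz $F$ (Bakry--\'Emery). In the Frobenius metric, $SO(n)$ has $\mathrm{Ric}=(n-2)/4$ \cite{agz}.
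\item Suppose that independent $r\times r$ matrices satisfy $0\preceq X_i\preceq LI$ and $\sum_i\E X_i\succeq\theta I$. Then $\sum_iX_i\succeq\theta I/2$ with probability at least $1-re^{-\theta/(8L)}$ \cite{tropp}.
\end{enumerate}

The first lemma is the core of the lower bound. It says that the data reveal little about a direction of low visibility, whatever the rank of the signal.

\begin{Lemma}\label{posterior}
Let $m/2\le n_1,n_2\le\gamma m$. Let $\mathsf S,\mathsf Y$ be symmetric matrices on $\R^{n_1}\oplus\R^{n_2}$ that exchange the summands, with $\|\mathsf S\|\le1/2$ and $\|\mathsf Y\|\le1$. Let each of $\mathsf b_1,\mathsf b_2,\mathsf y_1,\mathsf y_2$ lie in one summand, with $\|\mathsf b_g\|\le K$ and $\|\mathsf y_g\|\le1$. Let $O\in SO(n_1)\times SO(n_2)$ have density proportional to $e^{\mathcal H}$ with respect to Haar measure, where
\[
\mathcal H=\beta m\Big\{\tfrac12\tr(\mathsf SO^\top\mathsf YO)+\sum_g\mathsf b_g^\top O^\top\mathsf y_g\Big\}.
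\]
There are $\beta_0>0$ and $C$, depending only on $K$ and $\gamma$, such that the following hold for $0\le\beta\le\beta_0$.
\begin{enumerate}[label=(\alph*)]
\item Every 1-Lipschitz function of $O$, or of two independent copies of $O$, is sub-Gaussian about its mean at scale $Cm^{-1/2}$.
\item With $\vis$ defined by \eqref{vis}, $\|\E Ov\|\le C\{\vis(v)+m^{-1/2}\|v\|\}$ for all $v$.
\end{enumerate}
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{posterior}.}
Along a geodesic $Oe^{t\Omega}$, the second derivative of $\mathcal H$ is at most $C\beta m\|\Omega\|_F^2$. So $\mathrm{Ric}-\mathrm{Hess}\,\mathcal H\succeq m/16$ for small $\beta_0$, and the same holds for two copies. Part (a) follows from (F3).

For (b), let $\|\cdot\|_\diamond$ be the norm dual to $\vis(\cdot)+m^{-1/2}\|\cdot\|$. Neither $\mathsf S$ nor the projection onto a summand increases $\vis$. Hence these maps are contractions for $\|\cdot\|_\diamond$. Also $\|\mathsf b_g\|_\diamond\le1$, and $\|\phi\|_\diamond\le\sqrt m\|\phi\|$ for all $\phi$.

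Put $X=O^\top\mathsf YO$ and $\xi_g=O^\top\mathsf y_g$. A \emph{word} is a vector $\phi=L_1\cdots L_ne$, with $n\ge0$ and $L_i\in\{X,\mathsf S\}$. The last letter $e$ is either $\mathsf b_g/K$, or $O^\top z$ for a fixed $z$ in one summand with $\|z\|\le1$. The \emph{degree} of a word counts its letters $X$ and $O^\top z$. A word of degree $d$ takes values in one summand, has norm at most 1, and is $2d$-Lipschitz. Define
\[
u_d=\sup\{\|\E\phi\|_\diamond:\deg\phi\le d\}.
\]
Then $u_0\le1$ and $u_d\le\sqrt m$. If $\psi$ is a scalar $L$-Lipschitz function with $|\psi|\le1$, part (a) gives $\|\E(\psi-\E\psi)\phi\|\le CLm^{-1/2}$. Therefore
\begin{equation}\label{factor}
\|\E\psi\phi\|_\diamond\le u_{\deg\phi}+CL .
\end{equation}

Let $\phi$ have degree $d\ge1$. To bound $\|\E\phi\|_\diamond$ we may delete leading letters $\mathsf S$, so assume that its first letter is random. Let $\Pi_*$ project onto the summand containing $\phi$, of dimension $n_*$. For coordinates $i,j$ of that summand, let $\partial_{ij}$ be the derivative at $t=0$ along $Oe^{t\Omega_{ij}}$, where $\Omega_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$. Invariance of Haar measure gives
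\begin{equation}\label{ibp}
\sum_j\E[\partial_{ij}\phi_j+\phi_j\,\partial_{ij}\mathcal H]=0 .
\end{equation}

We have $\partial_{ij}X=X\Omega_{ij}-\Omega_{ij}X$ and $\partial_{ij}O^\top z=-\Omega_{ij}O^\top z$. So $\partial_{ij}\phi$ is a sum of terms $\pm W\Omega_{ij}\phi'$, where $\phi=W\phi'$ splits the word. For each such term,
\[
\sum_j\mathbf e_j^\top W\Omega_{ij}\phi'=\big(W^\top\Pi_*\phi'-\tr(\Pi_*W)\,\phi'\big)_i .
\]
The leftmost term has $W=I$ and a minus sign, and it contributes $(n_*-1)\phi_i$. In all other terms $\deg\phi'<d$, and each degree occurs at most twice. Moreover, $\partial_{ij}\mathcal H=\beta mF_{ij}$, where
\[
F=X\mathsf S-\mathsf SX+\sum_g(\xi_g\mathsf b_g^\top-\mathsf b_g\xi_g^\top).
\]
Thus \eqref{ibp} reads
\[
(n_*-1)\E\phi=\sum\pm\,\Pi_*\E\big[\tr(\Pi_*W)\phi'-W^\top\Pi_*\phi'\big]-\beta m\,\Pi_*\E[F\phi].
\]

Apply \eqref{factor} to the scalars $\tr(\Pi_*W)/n_*$ and $\mathsf b_g^\top\phi/K$, which are bounded by 1 and $2d$-Lipschitz. The words $X\mathsf S\phi$ and $\mathsf SX\phi$ have degree $d+1$. The remaining terms satisfy $\|\E W^\top\Pi_*\phi'\|_\diamond\le\sqrt m$ and $\|\E(\xi_g^\top\phi)\mathsf b_g\|_\diamond\le1$. After dividing by $n_*-1$, we get a constant $C_4\ge1$ with
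\[
u_d\le C_4\sum_{j<d}u_j+C_4d^2+C_4\beta\,u_{d+1},\qquad d\ge1 .
\]
Let $L=4C_4+1$ and $u_*=\sup_dL^{-d}u_d$, which is finite. If $\beta_0\le1/(4C_4L)$, the recursion gives $u_*\le u_*/4+C_4+u_*/4$. Hence $u_1\le2C_4L$. Since $z^\top\E Ov=\langle v,\E O^\top z\rangle$, part (b) follows. \qed

\begin{Lemma}\label{ident}
Let $G$ and $G'$ be the inverses of $\omega I-S(B)$ and $\omega I-S(B+E)$. Put $s_g=Gb_g(B)$, $s_g'=G'b_g(B+E)$ and $r_g=b_g(E)+S(E)s_g$. Then
\begin{align}
H_{gh}(B+E;\omega)-H_{gh}(B;\omega)&=s_g^\top b_h(E)+b_g(E)^\top s_h'+s_g^\top S(E)s_h'\label{first}\\
&=s_g^\top b_h(E)+b_g(E)^\top s_h+s_g^\top S(E)s_h+r_g^\top G'r_h.\label{second}
\end{align}
If $|\omega|=1$ and $B=A+N$, with $A\in\mathcal A(K)$ and $\|S(N)\|,\|b_g(N)\|\le1$, then
\begin{equation}\label{sbound}
\|s_g\|\le C(1+\|G\|).
\end{equation}
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{ident}.}
Both inverses are symmetric, and $G'-G=GS(E)G'$. This gives \eqref{first}. Substituting $s_h'=s_h+G'r_h$ gives \eqref{second}. Finally, $b_g(A)=S(A)w_g$ implies $s_g=-w_g+G\{\omega w_g-S(N)w_g+b_g(N)\}$. \qed

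\begin{Lemma}\label{gauss}
Let $A\in\mathcal A(K)$ with $\sigma_{R+1}(T)\le1/2$. Let the real and imaginary parts of the entries of $N$ be independent centered Gaussians with standard deviation $\varsigma=1/(C_0\sqrt m)$. If $C_0$ is large, there is an event $\mathcal E$ of probability $1-o(1)$ on which $\hat H(\omega)=H(A+N;\omega)$ is defined for $|\omega|=1$, $|\im\omega|\ge\eta_0$, and for which \eqref{Herr} holds.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{gauss}.}
Write $\mathcal N=S(N)$ and $\eta=|\im\omega|$. Let $\mathcal E$ be the event that $\|\mathcal N\|,\|b_1(N)\|,\|b_2(N)\|\le1/4$ and
\[
\|(\omega I-S-t\mathcal N)^{-1}\|\le8/\eta\qquad\text{for all complex }|t|\le1\text{ and all }|\omega|=1\text{ with }\eta\ge\eta_0 .
\]

We first show that $\mathbb P(\mathcal E)=1-o(1)$, with constants that do not depend on $C_0$. The norm bounds follow from (F1). Pass to the singular bases of $T$, which preserves the law of the noise. Write $S=S_\parallel\oplus S_\perp$, where the first block corresponds to the top $R$ singular pairs and $\|S_\perp\|\le1/2$. The diagonal blocks $\mathcal N_\parallel,\mathcal N_\perp$ and the off-diagonal block $F$ of $\mathcal N$ are independent. If $\|\mathcal N_\perp\|\le1/4$, then $G_\perp=(\omega I-S_\perp-t\mathcal N_\perp)^{-1}$ has norm at most 4. The Schur complement is $\omega I-S_\parallel-\Sigma$, where
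\[
\Sigma=t\mathcal N_\parallel+t^2F^\top G_\perp F .
\]

Condition on $\mathcal N_\perp$, and fix real unit vectors $u,v$. The quadratic form $u^\top F^\top G_\perp Fv$ has mean zero, since the entries of $F$ are independent and centered and their squares have mean zero. By (F2), it is at most $C\varsigma^2\sqrt{mR}$ in modulus outside probability $e^{-C'R}$, where $C'$ is as large as we wish. Take a union bound over $1/4$-nets for $u,v\in\R^{2R}$ and an $m^{-1}$-net for $(t,\omega)$. The matrix $\Sigma$ is $C$-Lipschitz in $(t,\omega)$ when $\|\mathcal N\|\le1/4$, and (F1) gives $\|\mathcal N_\parallel\|\le C\varsigma\sqrt R$. So, with probability $1-o(1)$,
\[
\sup_{t,\omega}\|\Sigma\|\le C\eta_0/C_0+C/m\le\eta_0/2 .
\]
As $S_\parallel$ is real symmetric, the Schur complement has an inverse of norm at most $2/\eta$. Block inversion bounds the full inverse by $4+4/\eta\le8/\eta$.

Both $\mathcal E$ and the law of $N$ are invariant under $N\mapsto e^{\ii\vartheta}N$. On $\mathcal E$, the function $t\mapsto H(A+tN;\omega)$ is holomorphic on a neighborhood of the closed unit disc. The mean value property gives
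\[
\E[\hat H(\omega)\mid\mathcal E]=H(A;\omega).
\]
By \eqref{first} and \eqref{sbound}, applied to any two points of $\mathcal E$, the map $N\mapsto\hat H_{gh}(\omega)$ is $C\eta^{-2}$-Lipschitz on $\mathcal E$ in Frobenius norm. Extend it to a function $\Phi$ on the whole space with a Lipschitz constant of the same order. The conditional mean minimizes the conditional mean square, so the Gaussian Poincar\'e inequality yields
\[
\E\big[|\hat H_{gh}-H_{gh}|^21_{\mathcal E}\big]\le\E|\Phi-\E\Phi|^2\le C\varsigma^2\eta^{-4}.
\]
This implies \eqref{Herr}. \qed

\begin{Lemma}\label{null}
Let $A\in\mathcal A(K)$, $|\omega|=1$ and $\|(\omega I-S)^{-1}\|\le2$. Let $N$ have independent complex entries with $\|N_{ij}\|_{\psi_2}\le c/\sqrt m$, for a small constant $c$, and with $\E N_{ij}^q=0$ for all integers $q\ge1$. Put $\mathfrak n=\max\{\|S(N)\|,\|b_1(N)\|,\|b_2(N)\|\}$ and $\mathcal E_0=\{\mathfrak n\le1/8\}$. Then $\mathbb P(\mathcal E_0^c)\le Ce^{-m}$, and
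\[
\Phi=\{H_{gh}(A+N;\omega)-H_{gh}(A;\omega)\}1_{\mathcal E_0}\qquad\text{satisfies}\qquad\E|\Phi|^2\le C/m .
\]
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{null}.}
Let $N_e$ range over the entries of $N_{(11)},b_1(N),b_2(N)$. These are independent, with $\psi_2$ norms at most $Cc/\sqrt m$. For small $c$, (F1) gives the probability bound, and also $\E\mathfrak n^{2j}\le16^{-j}$ for $j\le m$.

On $\mathcal E_0$, \eqref{second} and the Neumann series give $\Phi=\sum_{j\ge1}\Phi_j$. Here $\Phi_j$ is a homogeneous polynomial of degree $j$ in $N$, with $|\Phi_j|\le C(2\mathfrak n)^j$ everywhere. In particular, $|\Phi|\le C$. Every nonconstant monomial has mean zero, so
\[
|\E\Phi|\le\sum_{j\le m}\E[|\Phi_j|1_{\mathcal E_0^c}]+C4^{-m}\le Ce^{-m/2}.
\]

Let $\Phi^e$ result from replacing $N_e$ by an independent copy $N_e'$. If both configurations lie in $\mathcal E_0$, then \eqref{second} at $B=A+N$ gives
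\[
|\Phi-\Phi^e|\le|N_e-N_e'|\,\lambda_e+|N_e-N_e'|^2\lambda_e' ,
\]
with coefficients that depend only on the original configuration. For a matrix entry joining coordinates $i$ and $j$, take $\lambda_e=|s_{g,i}s_{h,j}|+|s_{g,j}s_{h,i}|$ and $\lambda_e'=C(|s_{g,i}|+|s_{g,j}|)$. For a vector entry at coordinate $i$, take $\lambda_e=|s_{g,i}|+|s_{h,i}|$ and $\lambda_e'=C$. By \eqref{sbound}, $\sum_e\lambda_e^2\le C$ and $\sum_e\lambda_e'^2\le Cm$ on $\mathcal E_0$.

By exchangeability, restricting $\E|\Phi-\Phi^e|^2$ to $|N_e|\le|N_e'|$ loses at most a factor of 2. On that event $|N_e-N_e'|\le2|N_e'|$, and $N_e'$ is independent of $\lambda_e,\lambda_e'$. The Efron--Stein inequality gives
\[
\E|\Phi-\E\Phi|^2\le C/m+Cm/m^2+Cm^2e^{-m}\le C/m .
\]
Together with the bound on $\E\Phi$, this proves the lemma. \qed

\begin{Lemma}\label{pilot}
For any matrices $\Gamma,\Delta$ of the same size and any vectors $u,v$,
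\begin{equation}\label{hadamard}
|u^\top(\Gamma\circ\Delta)v|\le\|\Gamma\|\sqrt{\rank(\Delta)}\,\Big(\sum_{i,j}|u_i\Delta_{ij}v_j|^2\Big)^{1/2}.
\end{equation}
Under Condition \ref{c4}, there is an event of probability $1-o(1)$, determined by the folds and the values in fold 1, on which the following hold. First, $\|W^{(l)}-J\|\le C\sqrt m$. Second, $\|B_0-B\|\le C\sqrt m$ for each strip $B\in\{A_{(\bullet1)},A_{(1\bullet)}\}$. Third, conditionally on the folds and the values in fold 1, every $\hat A_{ij}-A_{ij}$ outside block $(22)$ has $\psi_2$ norm at most $C/\sqrt m$.
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{pilot}.}
The left side of \eqref{hadamard} is at most $\|\Gamma\|$ times the nuclear norm of $\operatorname{diag}(u)\Delta\operatorname{diag}(v)$. That matrix has rank at most $\rank(\Delta)$, which gives \eqref{hadamard}.

The matrix equal to $3/\Theta_{ij}$ on fold $l$ and zero elsewhere is feasible for $W^{(l)}$. Its entries are independent and bounded, and its mean is $J$. So (F1) gives the first claim. By \eqref{hadamard} and (F1), on each strip,
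\[
\|B_0-B\|\le2\|(W^{(1)}-J)\circ B\|+2\|W^{(1)}\circ Z\|\le C\sqrt m .
\]

Condition \ref{c4} bounds all leverage scores of $B$ by $\mu/m$. Let $\Omega_i$ be the set of fold-2 positions in row $i$ of the strip. By (F4) and a union bound, with probability $1-o(1)$ we have $\|v_{\Omega_i}\|^2\ge\theta_0\|v\|^2/6$ for all $i$ and all $v$ in the row space of $B$. The same holds for columns.

Let $\alpha_i$ be the projection of $\mathbf e_i$ onto the column space of $B$. It is feasible, and $\alpha_i^\top B=B_{i\bullet}$. Every feasible $\alpha'$ has $\|\alpha'^\top(B_0-B)\|\le C$. The least squares fit is a projection onto a convex subset of a subspace $\mathcal L_i$ of dimension at most $r$, which is fixed by the conditioning. Projections are nonexpansive, so
\[
\big\|\{(\hat\alpha_i-\alpha_i)^\top B_0\}_{\Omega_i}\big\|\le C+\|\operatorname{Proj}_{\mathcal L_i}Z_{i,\Omega_i}\| .
\]
Replace $B_0$ by $B$ at an additive cost $C$, and apply the lower bound on $\|v_{\Omega_i}\|$. It follows that $\|\hat\alpha_i^\top B-B_{i\bullet}\|$ has bounded $\psi_2$ norm. So does $\|B\hat\beta_j-B_{\bullet j}\|$. Finally,
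\[
\hat\alpha_i^\top B_0\hat\beta_j-B_{ij}=\hat\alpha_i^\top(B_0-B)\hat\beta_j+(\hat\alpha_i^\top B-B_{i\bullet})\hat\beta_j+\alpha_i^\top(B\hat\beta_j-B_{\bullet j}),
\]
and each of the three terms has $\psi_2$ norm at most $C/\sqrt m$. \qed

\end{document}
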